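# The Price of the Triangle Inequality in the Estimation of Distances Between Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distances between large covariance matrices can be estimated consistently from a number of samples proportional to the dimension, but the known estimators are not themselves distances. This work shows that the defect cannot be removed and determines its cost. Whatever the ratio $c$ of dimension to sample size, no nontrivial distance in the class of Pereira, Mestre and Gregoratti has a consistent estimator that satisfies the triangle inequality. We compute, with exact constants, the local minimax error of metric estimators and of estimators induced by feature maps. This is done at every $c$ for the Euclidean distance under a power constraint, and to first order as $c\to0$ for a family that includes the log-Euclidean distance. On small neighborhoods, the best metric errs by one third of the diameter. On large ones, no metric improves on the plug-in estimator. The lower bounds come from collections of data sets that follow the Gaussian model two at a time, although no assignment of covariance matrices explains them jointly.

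## I. Introduction

Many learning methods summarize each data set by a covariance matrix and then compare these matrices. A common choice is the log-Euclidean distance [3],
$$
D^{LE}(R_1,R_2)=\Big(\frac1M\operatorname{tr}\big[(\log R_1-\log R_2)^2\big]\Big)^{1/2},
$$
where $M$ is the dimension. Its usefulness comes largely from its geometry. It satisfies the triangle inequality, on which nearest neighbor indexing and many clustering guarantees rely. It is also a Hilbert space distance, so its Gaussian kernels are positive definite [4].

In practice, each matrix is observed through $N$ samples. The *plug-in* estimator evaluates the distance at the sample covariance matrices. It retains both geometric properties, but it is inconsistent when $M/N\to c>0$ [2]. Pereira, Mestre and Gregoratti [1] constructed consistent estimators for sums of traces of functions applied separately to the two matrices, and showed that their error in the squared distance is of order $1/M$. Related corrections exist for functions of $R_1^{-1}R_2$ [5] and have been used to compute Fréchet means [6]. The bias of the plug-in estimator of the Gaussian Fréchet distance is analyzed in the recent work [7].

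The corrected estimators give up the geometry. It is natural to ask whether a better correction could be both consistent and a metric. The candidates include every method that first estimates each matrix, by shrinkage [8] or otherwise, every feature map followed by a Euclidean distance, and every shortest path distance. The analyses in [2], [7] concern particular estimators, and minimax bounds such as [9] concern the estimation of the matrix itself. We know of no earlier lower bound for metric estimators as a class.

This paper answers the question in the negative and identifies the optimal metrics. Several ingredients are borrowed:

- the view of high-dimensional noise as an orthogonal vector of known length [11];
- the repair of dissimilarities by shortest paths [10];
- the fact that compatible pairwise laws need not have a joint extension [12];
- Gaussian priors on Cholesky regression coefficients [13];
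- Fourier arguments against embeddings in Hilbert space [14];
- polynomial approximation of spectral functionals [15].

The main new ingredients are the coupling in Proposition 1 and the sharp polygon inequality in Proposition 3.

## II. Statistical Model and Classes of Estimators

For symmetric $M\times M$ matrices, write $\langle A,B\rangle=M^{-1}\operatorname{tr}[AB]$ and $|A|^2=\langle A,A\rangle$. The same symbols are used in other Hilbert spaces. The spectral norm is $\|A\|$, and $\|X\|_2=(\mathbb EX^2)^{1/2}$ for a random variable $X$. Throughout,
$$
\sigma=\sqrt{M/N}.
$$

The class of [1] consists of the squared distances
$$
D^2(R_1,R_2)=\sum_{l=1}^L\frac1M\operatorname{tr}\big[f_1^{(l)}(R_1)f_2^{(l)}(R_2)\big]
=\frac1M\sum_{p,q}F(\lambda_p,\lambda'_q)(x_p^Tx'_q)^2. \tag{1}
$$
Here $(\lambda_p,x_p)$ and $(\lambda'_q,x'_q)$ are the eigenpairs of $R_1$ and $R_2$, and $F(x,y)=\sum_lf_1^{(l)}(x)f_2^{(l)}(y)$ is analytic. We use the following assumptions.

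**(As1)** The data sets $Y_1,Y_2\in\mathbb R^{M\times N}$ are independent, and $Y_j$ has independent $\mathcal N(0,R_j)$ columns. We set $\hat R_j=Y_jY_j^T/N$.

**(As2)** The covariance matrices belong to $\mathcal C=\{R:aI\preceq R\preceq bI\}$, where $0<a<b$ are fixed.

**(As3)** $D(R_1,R_2)=|f(R_1)-f(R_2)|$, where $f$ is smooth and $f'>0$ on $[a,b]$. We cut $f$ off smoothly outside a neighborhood of $[a,b]$, and set
$$
\Lambda=\max_{a\le x\le b}xf'(x),\qquad \Delta=f(b)-f(a).
$$
Thus $\Delta$ is the diameter of $\mathcal C$.

An estimator is a Borel function $\rho(Y_1,Y_2)\ge0$. It is *metric* if it is symmetric, vanishes on the diagonal and satisfies the triangle inequality. A metric estimator is *Hilbertian* if, for all finite collections of data sets,
$$
\sum_{j,k}x_jx_k\,\rho^2(Y_j,Y_k)\le0\quad\text{whenever}\quad\sum_jx_j=0. \tag{2}
$$
By Schoenberg's theorem [16], this holds if and only if $\rho$ is the distance between feature vectors in a Hilbert space. It is also equivalent to positive semidefiniteness of all the kernels $\exp(-\tau\rho^2)$, $\tau>0$.

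Each data set may carry an independent random seed. The upper bounds do not use seeds. The lower bounds allow them, since independent seeds can be attached to all data sets constructed in the proofs.

The risk of $\rho$ on a set of matrices is the supremum of $\|\rho(Y_1,Y_2)-D(R_1,R_2)\|_2$ over pairs in that set. Let $\mathcal B(R_0,r)=\{R\in\mathcal C:D(R,R_0)\le r\}$ and define
$$
\mathcal R_\star(\mathcal C,r)=\sup_{R_0\in\mathcal C}\ \inf_\rho\ \sup_{R_1,R_2\in\mathcal B(R_0,r)}\|\rho(Y_1,Y_2)-D(R_1,R_2)\|_2 .
$$
The infimum is over metric estimators if $\star=\mathrm{met}$, and over Hilbertian ones if $\star=\mathrm{hil}$. The choice $r=\infty$ gives the global minimax risk. We use the same notation for classes other than $\mathcal C$.

The paper has three objectives.

A. Decide whether any distance of the form (1) has a consistent metric estimator.

B. Compute $\mathcal R_{\rm met}$ and $\mathcal R_{\rm hil}$, including constants.

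C. Construct estimators that attain these risks.

## III. Minimax Risk of Metric Estimators

The results are expressed through two functions of a signal-to-noise parameter $t>0$. Define $\beta$ and $\alpha\in(0,\pi/2)$ by
$$
\beta=\beta(t)=\frac{t^2}{1+t^2}=\cos\alpha .
$$
For $|s|\le\beta$ and $n\ge1$, let
$$
\delta_t(s)=\sqrt{2(1+t^2)(\beta-s)},\qquad g_n(t)=\delta_t\big(\cos\min\{n\alpha,\pi-\alpha\}\big).
$$
Finally, set
$$
E_{\rm met}(t)=\max_{n\ge2}\frac{g_n(t)}{n+1},\qquad E_{\rm hil}(t)=\frac{2t}{1+\sqrt{1+2t^2}}. \tag{3}
$$
Both functions increase to $E_\star(\infty)=\sqrt2$ (see Lemma 1).

**Theorem 1.** Assume (As1)–(As3), and let $M\to\infty$ with $M/N\to0$. For every $t\in(0,\infty]$ and $\star\in\{\mathrm{met},\mathrm{hil}\}$,
$$
\mathcal R_\star(\mathcal C,t\Lambda\sigma)=\big(E_\star(t)+o(1)\big)\Lambda\sigma .
$$
For $t=\infty$, this value is attained by the plug-in estimator $|f(\hat R_1)-f(\hat R_2)|$.

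*Proof:* See Appendix D. ∎

The theorem holds along every such sequence $(M,N)$. It therefore also holds in the iterated limit where first $M/N\to c$ and then $c\to0$.

### A. Particularization to the log-Euclidean distance

Here $\Lambda=1$, so the global minimax risk of metric estimators is asymptotic to $\sqrt{2M/N}$. In high dimension, a metric estimator with a small prescribed error $\varepsilon$ thus needs $(2+o(1))M/\varepsilon^2$ samples. The estimator of [1] has vanishing error at every fixed ratio $N/M>1$.

The local risk has a sharp transition. If $t\le1$, then $\alpha\ge\pi/3$, so $g_2(t)=2t$ and $E_{\rm met}(t)=2t/3$. If $t>1$, then $E_{\rm met}(t)<2t/3$. The best metric therefore errs by one third of the diameter precisely when the radius is at most $\sqrt{M/N}$, to first order.

### B. Particularization to the Euclidean distance

For the Euclidean distance, the same functions describe every fixed value of $c$. We normalize the power and let the bounds on the eigenvalues be arbitrarily wide:
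$$
\mathcal T_\kappa=\{R:\kappa^{-1}I\preceq R\preceq\kappa I,\ \operatorname{tr}R\le M\}.
$$

**Theorem 2.** Assume (As1), let $D(R_1,R_2)=|R_1-R_2|$, and let $M\to\infty$ with $M/N\to c\in(0,\infty)$. For every $t\in(0,\infty]$ and $\star\in\{\mathrm{met},\mathrm{hil}\}$,
$$
\lim_{\kappa\to\infty}\liminf_{M\to\infty}\mathcal R_\star(\mathcal T_\kappa,t\sigma)
=\lim_{\kappa\to\infty}\limsup_{M\to\infty}\mathcal R_\star(\mathcal T_\kappa,t\sigma)=\sqrt c\,E_\star(t).
$$
For $t=\infty$, the value $\sqrt{2c}$ is attained by $|\hat R_1-\hat R_2|$.

*Proof:* See Appendix D. ∎

In this setting, any reduction of the worst case error of the plug-in estimator requires giving up the triangle inequality.

### C. General distances at a fixed ratio

**Theorem 3.** Assume (As1)–(As3), and let $M\to\infty$ with $M/N\to c\in(0,\infty)$.

(a) In the iterated limit $M\to\infty$ and then $r\to0$,
$$
\mathcal R_{\rm met}(\mathcal C,r)/r\to2/3,\qquad \mathcal R_{\rm hil}(\mathcal C,r)/r\to1 .
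$$

(b) If $M\ge4N$, then
$$
\mathcal R_{\rm met}(\mathcal C,\infty)\to\frac\Delta3,\qquad \liminf_{M\to\infty}\mathcal R_{\rm hil}(\mathcal C,\infty)\ge\frac{\Delta}{1+\sqrt2}.
$$

*Proof:* See Appendix E. ∎

The Hilbertian risk in (a) is attained by reporting the constant $r$. On small balls, feature maps therefore gain nothing from the data in the minimax sense.

The last result covers the whole class (1), including the symmetrized Kullback–Leibler divergence.

**Theorem 4.** Assume (As1)–(As2), and let $M\to\infty$ with $M/N\to c\in(0,\infty)$. Suppose that, on $[a,b]^2$, the function $F$ in (1) is nonnegative, vanishes on the diagonal and is not identically zero. Then no sequence of metric estimators satisfies $\rho(Y_1,Y_2)-D(R_1,R_2)\to0$ in probability along every sequence of pairs in $\mathcal C$.

*Proof:* See Appendix E. ∎

*Remark 1.* These bounds concern rules that assign a distance to two data sets using those two alone. For a fixed finite collection of independent data sets, one can project the matrix of consistent estimates onto the cone of metrics [10]. The value assigned to a pair then depends on the rest of the collection.

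## IV. Pairwise Gaussian Data Sets and the Optimal Metric

### A. The lower bound construction

A metric estimator need not be continuous, and its risk says nothing about pairs that are atypical under the model. To exploit the triangle inequality, we need several data sets whose pairs have the correct laws. Closeness in norm would not be enough.

Fix $t>0$. For $\xi\in[-1,1]$, let $B,B'$ be strictly lower triangular $M\times M$ matrices. The pairs $(B_{pq},B'_{pq})$, $p>q$, are independent and centered Gaussian, with variances $t^2/N$ and correlation $\xi$. With independent standard Gaussian $M\times N$ matrices $Z,Z'$, put
$$
Y=(I-B)^{-1}Z,\qquad Y'=(I-B')^{-1}Z'. \tag{4}
$$
Denote this model by $\mathbb Q_\xi$. Given $B$ and $B'$, the pair $(Y,Y')$ satisfies (As1).

**Proposition 1.** Fix a positive definite $K\times K$ matrix $C$ with unit diagonal, and let $M\to\infty$ with $M/N\to0$. There are random data sets $Y_1,\dots,Y_K$ and an event $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that
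$$
\mathbb P\big(\mathcal G,\ (Y_j,Y_k)\in\mathcal A\big)\le\mathbb Q_{C_{jk}/\beta}\big((Y,Y')\in\mathcal A\big)
$$
for every Borel set $\mathcal A$ and every pair with $|C_{jk}|\le\beta$.

*Proof:* See Appendix B. ∎

Formally, the $K$ regression coefficients at each position receive the prior covariance $((1+t^2)C-I)/N$. This matrix may have negative eigenvalues, in which case the prior does not exist. The sampling noise absorbs the negative part, so the data sets do exist.

Next, fix $\gamma\in(a,b)$ and suppose that, for some $\ell>0$,
$$
D(R,R')=(\ell/\gamma+o(1))\,|R-R'|\quad\text{as }\|R-\gamma I\|+\|R'-\gamma I\|\to0, \tag{5}
$$
uniformly in $M$. By the second expression in (1), this holds under (As3) with $\ell=\gamma f'(\gamma)$.

**Proposition 2.** Assume (As1) and (5). Let $M\to\infty$ with $M/N\to0$, and fix $0<t<t_0$. Suppose that a sequence of metric estimators has risk at most $\varepsilon\ell\sigma$ on $\mathcal B(\gamma I,t_0\ell\sigma)$. Then every finite family of unit vectors $(u_j)$ carries a pseudometric $e\le2(\sqrt2\,t+\varepsilon)$ such that
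$$
\big|e_{jk}-\delta_t(\langle u_j,u_k\rangle)\big|\le\varepsilon\quad\text{whenever }|\langle u_j,u_k\rangle|\le\beta. \tag{6}
$$
If the estimators are Hilbertian, so is $e$.

*Proof:* See Appendix B. ∎

*Remark 2.* The affine-invariant distance $|\log(R^{-1/2}R'R^{-1/2})|$ satisfies (5) with $\ell=1$. The lower bounds of Theorem 1 therefore apply to it as well, with $\Lambda=1$.

### B. The optimal metric

Fix $t\in(0,\infty)$. For a vector $y$ in a Hilbert space, let $s(y)=\min\{t,\sqrt{(|y|^2-1)_+}\}$. Write $s=s(y)$ and $s'=s(y')$. When $ss'>0$, let $\phi\in[0,\pi]$ be the angle whose cosine is the truncation to $[-1,1]$ of
$$
\frac{\langle y,y'\rangle}{|y|\,|y'|\sqrt{\beta(s)\beta(s')}} .
$$
Define
$$
\psi(y,y')=\sqrt{s^2+s'^2-2ss'\cos\phi}, \tag{7}
$$
where the last term is zero if $ss'=0$. This function removes from the distance the effect of orthogonal noise of unit length. It is not a metric, but its violation of the polygon inequality is bounded.

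**Proposition 3.** For all $n\ge1$ and all vectors $y_0,\dots,y_n$,
$$
\psi(y_0,y_n)\le\sum_{i=1}^n\psi(y_{i-1},y_i)+g_n(t). \tag{8}
$$
Set $\psi^*(y,y)=0$ and, for $y\ne y'$,
$$
\psi^*(y,y')=\inf\sum_{i=1}^n\big[\psi(y_{i-1},y_i)+E_{\rm met}(t)\big],
$$
where the infimum is over finite chains from $y$ to $y'$. Then $\psi^*$ is a metric and $|\psi^*-\psi|\le E_{\rm met}(t)$.

*Proof:* See Appendix C. ∎

The optimal metric estimator applies $\psi^*$ to suitably normalized versions of $f(\hat R_1)$ and $f(\hat R_2)$, given in Appendix D.

## V. Numerical Evaluation

The table evaluates (3) in the units of Theorem 1. No simulation is involved.

| Radius $t$ | 0.5 | 1 | 2 | 5 | $\infty$ |
|---|---|---|---|---|---|
| Best metric estimator | 0.333 | 0.667 | 0.849 | 1.063 | 1.414 |
| Maximizing $n$ in (3) | 2 | 2 | 3 | 5 | – |
| Best Hilbertian estimator | 0.449 | 0.732 | 1.000 | 1.228 | 1.414 |
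| Plug-in estimator | 1.414 | 1.414 | 1.414 | 1.414 | 1.414 |

For small radii, a single triangle of data sets forces the optimal error. As the radius grows, the obstruction becomes a longer chain in which consecutive data sets appear to share a covariance matrix.

## VI. Conclusion

The estimators of [1] cannot be turned into metrics without losing consistency. The loss has been determined exactly for the Euclidean distance at every ratio $c$ under a power constraint. For the distances in (As3), it has been determined for small $c$, for small neighborhoods, and for $M\ge4N$. The global constant for the log-Euclidean distance at a fixed $c<4$ remains undetermined, as do the constants for unequal sample sizes.

## Appendix A. Auxiliary Lemmas

We use the following fact [17]. For a standard Gaussian $M\times N$ matrix with $M\le N$, all singular values are within $\sqrt M+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$. Hence $\mathbb E\|\hat R-R\|^4=O(\sigma^4)$ uniformly on $\mathcal C$ when $\sigma\le1$. Filling in the missing entries and applying Jensen's inequality also gives $\mathbb E\|B\|=O(\sigma)$ in (4).

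**Lemma 1.** Each $g_n$ is continuous and nondecreasing, satisfies $g_n(t)\le2t$, and tends to $\sqrt{2(n^2-1)}$ as $t\to\infty$. The maximum in (3) is attained at some $n\le\pi/\alpha$.

*Proof:* The bound follows from $\delta_t\le\delta_t(-\beta)=2t$. If $(n+1)\alpha\ge\pi$, then $g_n(t)=2t$. This is the case for all $n\ge\lfloor\pi/\alpha\rfloor$, which proves the last claim. If $(n+1)\alpha\le\pi$, the identity $1+t^2=(1-\cos\alpha)^{-1}$ gives
$$
g_n(t)^2=2\frac{\sin^2(n\alpha/2)}{\sin^2(\alpha/2)}-2=2\Big(\sum_{k=0}^{n-1}\cos\big((k-\tfrac{n-1}2)\alpha\big)\Big)^2-2 .
$$
In this range, each cosine is positive and nonincreasing in $\alpha$. Since $\alpha$ decreases continuously to zero as $t$ grows, the remaining claims follow. ∎

For $R\in\mathcal C$ with eigenvalues $\lambda_p$, define
$$
h_{pq}=\sqrt{\lambda_p\lambda_q}\,\frac{f(\lambda_p)-f(\lambda_q)}{\lambda_p-\lambda_q},\qquad \nu(R)=\frac1{M^2}\sum_{p,q}h_{pq}^2 ,
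$$
with the derivative used at equal eigenvalues. On $[a,b]$ we have $|f(x)-f(y)|\le\Lambda|\log(x/y)|$ and $\sqrt{xy}\,|\log(x/y)|\le|x-y|$. Therefore $|h_{pq}|\le\Lambda$ and $\nu(R)\le\Lambda^2$.

**Lemma 2.** Let $M\to\infty$. Suppose either that (As3) holds and $\sigma\to0$, or that $f(x)=x$ on all of $\mathbb R$. Uniformly in $R\in\mathcal C$, there is a random matrix $w$ such that
$$
\mathbb E\Big|\frac{f(\hat R)-f(R)}\sigma-w\Big|^2\to0,\qquad \mathbb E\big(|w|^2-\nu(R)\big)^2\to0,
$$
and $\mathbb E\langle A,w\rangle^2\le2\Lambda^2|A|^2/M^2$ for every deterministic symmetric $A$.

*Proof:* Let $\sigma w$ be the derivative of the matrix function $f$ at $R$ in the direction $\hat R-R$. In the linear case there is no remainder. Otherwise, write $f(R)=\int\hat f(x)e^{ixR}dx$. By Duhamel's formula, the remainder has spectral norm at most $\frac12\|\hat R-R\|^2\int x^2|\hat f(x)|dx$. This proves the first claim.

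In the eigenbasis of $R$, the divided difference formula for the derivative [18] gives
$$
w_{pq}=\sigma^{-1}h_{pq}(W-I)_{pq},
$$
where $W=ZZ^T/N$ and $Z$ is standard Gaussian. The last claim follows because $\operatorname{tr}[S(W-I)]$ has mean zero and variance $2\operatorname{tr}[S^2]/N$ for symmetric $S$.

Finally, $|w|^2=M^{-2}\sum_{p,q}h_{pq}^2\,N(W-I)_{pq}^2$. The variables $N(W-I)_{pq}^2$ have mean one off the diagonal and uniformly bounded second moments. Two of them are independent when their index pairs are disjoint. Hence $|w|^2$ has mean $\nu(R)+O(1/M)$ and variance $O(1/M)$. ∎

## Appendix B. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

Let $\eta\in(0,1]$ be the least eigenvalue of $C$, and put $A=(1+t^2)C-I$. Then $A\succeq-(1-\eta)I$.

We generate the $K$ data sets one row at a time. Let $X_j$ consist of the rows of $Y_j$ generated so far. If $\|X_j\|^2>(1+\eta)N$ for some $j$, stop and fill all remaining rows with zeros. Otherwise, draw the next rows of $Y_1,\dots,Y_K$ as a centered Gaussian vector in $\mathbb R^{KN}$ with covariance blocks
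$$
\Sigma_{jk}=\mathbf 1_{\{j=k\}}I_N+\frac{A_{jk}}NX_j^TX_k. \tag{9}
$$
This is a valid covariance matrix. Indeed, for $x=(x_1,\dots,x_K)$,
$$
x^T\Sigma x\ge\sum_j\Big(|x_j|^2-\frac{1-\eta}N|X_jx_j|^2\Big)\ge\eta^2\sum_j|x_j|^2 .
$$
Let $\mathcal G_i$ be the event that row $i$ is generated, and set $\mathcal G=\mathcal G_M$.

Under $\mathbb Q_\xi$ we have $Y=BY+Z$ and $Y'=B'Y'+Z'$. The $i$th rows of $B,B',Z,Z'$ are independent of the first $i-1$ rows $X,X'$ of $Y,Y'$. Given $X$ and $X'$, the next two rows are therefore centered Gaussian, with covariance
$$
\begin{pmatrix}I+\frac{t^2}NX^TX&\frac{\xi t^2}NX^TX'\\[2pt] \frac{\xi t^2}NX'^TX&I+\frac{t^2}NX'^TX'\end{pmatrix}.
$$
For $\xi=C_{jk}/\beta$, we have $A_{jj}=A_{kk}=t^2$ and $A_{jk}=\xi t^2$. The $(j,k)$ marginal of (9) is thus exactly this transition law, and it does not depend on the other data sets.

The event $\mathcal G_{i+1}$ is contained in $\mathcal G_i$ and is determined by the first $i$ rows. By induction, the law of the first $i$ rows of $(Y_j,Y_k)$, restricted to $\mathcal G_i$, is dominated by their law under $\mathbb Q_\xi$. Taking $i=M$ gives the required inequality.

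The same domination holds for each single $Y_j$. Summing over the index $j$ and over the first row at which its norm bound fails, we obtain
$$
\mathbb P(\mathcal G^c)\le K\,\mathbb Q_0\big(\|Y\|^2>(1+\eta)N\big).
$$
This tends to zero, because $\|B\|\to0$ and $\|Z\|/\sqrt N\to1$ in probability. ∎

### B. Proof of Proposition 2

Add to the family a unit vector orthogonal to all its members. Suppose first that the Gram matrix $C$ of the enlarged family is positive definite. Call a pair *admissible* if $|C_{jk}|\le\beta$. Take the data sets of Proposition 1 and multiply them by $\sqrt\gamma$.

After this scaling, the covariance matrices in (4) are
$$
R=\gamma(I-B)^{-1}(I-B)^{-T}=\gamma(I+B+B^T)+O_{\mathbb P}(\sigma^2)
$$
and its analogue $R'$, with remainders in spectral norm. By (5) and the law of large numbers,
$$
\frac{D(R,\gamma I)}{\ell\sigma}\to t,\qquad\frac{D(R',\gamma I)}{\ell\sigma}\to t,\qquad\frac{D(R,R')}{\ell\sigma}\to t\sqrt{2(1-\xi)}=\delta_t(\beta\xi) \tag{10}
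$$
in probability.

For each admissible pair, draw matrices $(R_{jk},R'_{jk})$ from the conditional law of $(R,R')$ given the data under $\mathbb Q_{C_{jk}/\beta}$, evaluated at $(Y_j,Y_k)$. The domination in Proposition 1 extends to the resulting quadruple. By (10), there is an event $\mathcal G'\subset\mathcal G$, of probability tending to one, on which two properties hold for all admissible pairs:

- both $R_{jk}$ and $R'_{jk}$ belong to $\mathcal B(\gamma I,t_0\ell\sigma)$;
- $D(R_{jk},R'_{jk})/(\ell\sigma)$ differs from $\delta_t(C_{jk})$ by at most a deterministic $o(1)$.

Domination and the risk bound now give
$$
\big\|\big(\rho(Y_j,Y_k)-D(R_{jk},R'_{jk})\big)\mathbf 1_{\mathcal G'}\big\|_2\le\varepsilon\ell\sigma .
$$
Define $e^{(M)}_{jk}=\|\rho(Y_j,Y_k)\mathbf 1_{\mathcal G'}\|_2/(\ell\sigma)$. These numbers satisfy (6) up to $o(1)$. They satisfy the triangle inequality by Minkowski's inequality. Every pair containing the added vector is admissible, and $\delta_t(0)=\sqrt2\,t$, so all the $e^{(M)}_{jk}$ are at most $2(\sqrt2\,t+\varepsilon)+o(1)$. In the Hilbertian case, integrating (2) over $\mathcal G'$ shows that $e^{(M)}$ satisfies (2). Any subsequential limit has the required properties.

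If $C$ is singular, apply the above to $(1-\eta)C+\eta I$ and take a subsequential limit as $\eta\to0$. Admissible pairs remain admissible, and $\delta_t$ is continuous. ∎

## Appendix C. Proof of Proposition 3

Let $s_i=s(y_i)$ and $m=\min_is_i$. We always have $|s-s'|\le\psi\le s+s'$. If $m=0$, the sum in (8) is therefore at least $s_0+s_n\ge\psi(y_0,y_n)$. Assume from now on that $m>0$.

*Step 1: reduction to a common noise level.* Choose orthonormal vectors $o_0,\dots,o_n$ orthogonal to all the $y_i$, enlarging the space if necessary, and set
$$
u_i=\sqrt{\frac{\beta(m)}{\beta(s_i)}}\,\frac{y_i}{|y_i|}+\sqrt{1-\frac{\beta(m)}{\beta(s_i)}}\;o_i .
$$
Let $\Theta_{ij}$ be the angle between $u_i$ and $u_j$. In this appendix, write $\alpha=\arccos\beta(m)$. For $i\ne j$, the angle in (7) is $\phi_{ij}=G(\Theta_{ij})$, where
$$
G(x)=\begin{cases}0,&0\le x\le\alpha,\\ \arccos(\cos x/\cos\alpha),&\alpha\le x\le\pi-\alpha,\\ \pi,&x\ge\pi-\alpha.\end{cases}
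$$

*Step 2: an inequality for the angles.* We claim that
$$
G(x+h)-G(x)\le G(\alpha+h)\qquad(x,h\ge0). \tag{11}
$$
Since $G$ is nondecreasing, and constant on either side of $[\alpha,\pi-\alpha]$, we may assume that $[x,x+h]$ lies in that interval. In its interior,
$$
G'(x)=\frac{\sin x}{\sqrt{\sin^2x-\sin^2\alpha}},
$$
which is an increasing function of $|x-\pi/2|$. By symmetry, we may assume that the midpoint of $[x,x+h]$ is at most $\pi/2$. Sliding the interval to the left until $x=\alpha$ can then only increase the increment of $G$. This proves (11).

Put $h_i=(\Theta_{i-1,i}-\alpha)_+$. The triangle inequality on the sphere and repeated use of (11) give
$$
\phi_{0n}\le G\Big(n\alpha+\sum_ih_i\Big)\le G(n\alpha)+\sum_i\phi_{i-1,i}. \tag{12}
$$

*Step 3: a planar polygon.* By (12), there are angles $\phi_i'\in[0,\phi_{i-1,i}]$ and $\phi'\in[0,G(n\alpha)]$ whose total is $\phi_{0n}$. Draw points in the plane with successive radii $s_0,\dots,s_n$, repeating one occurrence of the radius $m$. Increase the polar angle by $\phi'_i$ between the radii $s_{i-1}$ and $s_i$, and by $\phi'$ between the two copies of $m$.

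The endpoints of this path are at distance $\psi(y_0,y_n)$. The edge between the radii $s_{i-1}$ and $s_i$ has length at most $\psi(y_{i-1},y_i)$. By Lemma 1, the extra edge has length at most
$$
2m\sin\big(G(n\alpha)/2\big)=g_n(m)\le g_n(t).
$$
This proves (8).

The triangle inequality for $\psi^*$ follows by concatenating chains. The chain with one edge gives $\psi^*\le\psi+E_{\rm met}(t)$. By (8) and (3), and since $g_1=0$, every chain with $n$ edges costs at least
$$
\psi-g_n(t)+nE_{\rm met}(t)\ge\psi-E_{\rm met}(t).
$$
On the diagonal, both $\psi$ and $\psi^*$ vanish. ∎

## Appendix D. Proofs of Theorems 1 and 2

### A. Lower bound in Theorem 1

We first show that the hypotheses of Proposition 2 imply $\varepsilon\ge E_\star(t)$.

*Metric estimators.* Let $2\le n\le\pi/\alpha$. Place unit vectors $u_0,\dots,u_{n-1}\in\mathbb R^3$ along a great circle with spacing $\alpha$, and let $u_n$ make the angle $\alpha$ with $u_{n-1}$. As $u_n$ rotates around $u_{n-1}$, its angle with $u_0$ takes every value in $[(n-2)\alpha,n\alpha]$. Choose the value $\min\{n\alpha,\pi-\alpha\}$. Since $\delta_t(\beta)=0$, (6) gives
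$$
g_n(t)-\varepsilon\le e_{0n}\le\sum_{i=1}^ne_{i-1,i}\le n\varepsilon .
$$
By Lemma 1, $\varepsilon\ge E_{\rm met}(t)$.

*Hilbertian estimators.* Use the unit vectors $x/\sqrt k$, $x\in\{-1,1\}^k$, and write $e(x,x')=|\Psi(x)-\Psi(x')|$ for a map $\Psi$ into a Hilbert space. Let $\mathbb E_s$ refer to independent coordinate pairs of uniform signs with correlation $s$. The Walsh expansion of $\Psi$ gives
$$
\mathbb E_se^2=2\sum_{S\ne\emptyset}(1-s^{|S|})\,|\hat\Psi(S)|^2 .
$$
For $0<s<\beta$ and $j\ge1$, we have $1-(-s)^j\le1+s$ and $1-s^j\ge1-s$. Therefore
$$
\mathbb E_{-s}e^2\le\frac{1+s}{1-s}\,\mathbb E_se^2 .
$$
As $k\to\infty$, the inner product $x^Tx'/k$ converges in probability to the correlation, while $e$ remains uniformly bounded. Hence (6) yields
$$
\delta_t(-s)-\varepsilon\le\sqrt{\frac{1+s}{1-s}}\,\big(\delta_t(s)+\varepsilon\big).
$$
Letting $s\uparrow\beta$ gives $2t-\varepsilon\le\sqrt{1+2t^2}\,\varepsilon$, that is, $\varepsilon\ge E_{\rm hil}(t)$.

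Now let $t$ be as in Theorem 1. Take $t'<t$ and $\gamma\in(a,b)$, and recall that $\ell=\gamma f'(\gamma)\le\Lambda$. Applying the above along subsequences, with parameter $t'$, gives
$$
\liminf\,\mathcal R_\star(\mathcal C,t\Lambda\sigma)/\sigma\ge\gamma f'(\gamma)E_\star(t').
$$
By Lemma 1, the supremum of the right side over $\gamma$ and $t'$ is $\Lambda E_\star(t)$.

### B. Upper bound in Theorem 1

Let $w_1,w_2$ be the independent matrices given by Lemma 2 for the two data sets. Conditioning on $w_2$ shows that $\mathbb E\langle w_1,w_2\rangle^2\to0$.

*The case $t=\infty$.* By Lemma 2, the component of $w_1-w_2$ along the fixed direction $f(R_1)-f(R_2)$ tends to zero in mean square. So does $|w_1-w_2|-\sqrt{\nu(R_1)+\nu(R_2)}$. Consequently, uniformly on $\mathcal C$,
$$
\Big\|\,|f(\hat R_1)-f(\hat R_2)|-\sqrt{D^2+\sigma^2\big(\nu(R_1)+\nu(R_2)\big)}\,\Big\|_2=o(\sigma). \tag{13}
$$
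Since $\nu\le\Lambda^2$, the plug-in estimator has risk at most $(\sqrt2\Lambda+o(1))\sigma$. This estimator is Hilbertian.

*The case $t<\infty$.* Fix a center $R_0$. Let $(o_Y)$ be an orthonormal family indexed by all possible data sets, and define
$$
y(Y)=\frac{f(\hat R)-f(R_0)}{\Lambda\sigma}\oplus\sqrt{1-\nu(R_0)/\Lambda^2}\;o_Y,\qquad\theta_j=\frac{f(R_j)-f(R_0)}{\Lambda\sigma}.
$$
On the ball we have $|\theta_j|\le t$. By the Hoffman–Wielandt inequality [18], the ordered eigenvalues of $f(R_j)$ and $f(R_0)$ have root mean square difference at most $t\Lambda\sigma\to0$. Since $f'>0$ and $h_{pq}$ is a continuous function of $(\lambda_p,\lambda_q)$, it follows that $\nu(R_j)-\nu(R_0)\to0$ uniformly.

Write $y_j=y(Y_j)$, and note that $Y_1\ne Y_2$ almost surely. Lemma 2 gives
$$
|y_j|^2=|\theta_j|^2+1+o(1),\qquad\langle y_1,y_2\rangle=\langle\theta_1,\theta_2\rangle+o(1), \tag{14}
$$
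with errors tending to zero in $L^1$, uniformly in $R_0,R_1,R_2$.

The function $\psi$ is a bounded continuous function of these three Gram entries. It equals $|\theta_1-\theta_2|$ when the errors in (14) vanish. Hence $\psi(y_1,y_2)-D/(\Lambda\sigma)\to0$ uniformly in mean square. By Proposition 3, the metric estimator
$$
\rho(Y_1,Y_2)=\Lambda\sigma\,\psi^*(y_1,y_2)
$$
has risk at most $(E_{\rm met}(t)+o(1))\Lambda\sigma$. It is Borel, because $\psi^*$ depends only on the Gram entries and is upper semicontinuous off the diagonal.

For the Hilbertian bound, take $\rho=\Lambda\sigma\lambda|y_1-y_2|$ with $\lambda=E_{\rm hil}(t)/\sqrt2<1$. By (14), its normalized error is $\lambda\sqrt{x^2+2}-x+o(1)$ in mean square, where $x=|\theta_1-\theta_2|\in[0,2t]$. This function decreases from $E_{\rm hil}(t)$ at $x=0$ to $-E_{\rm hil}(t)$ at $x=2t$. ∎

### C. Proof of Theorem 2

For $f(x)=x$, Lemma 2 holds at every $c$, and $\nu(R)=(\operatorname{tr}R/M)^2\le1$ on $\mathcal T_\kappa$. Thus (13) gives the upper bound for $t=\infty$. For finite $t$, use
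$$
y(Y)=\frac{\hat R-R_0}\sigma\oplus\sqrt{\big(1-(\operatorname{tr}\hat R/M)^2\big)_+}\;o_Y,\qquad\theta_j=\frac{R_j-R_0}\sigma .
$$
Since $\operatorname{tr}(\hat R-R)/M\to0$ in mean square, (14) holds again. The two constructions above, with $\sigma$ in place of $\Lambda\sigma$, have limiting risks at most $\sqrt c\,E_\star(t)$ for every $\kappa$.

For the lower bound, let $\kappa\ge2$ and $m=\lfloor M/\kappa\rfloor$. Let $\mathcal C'$ be the class of $m\times m$ matrices with spectrum in $[1/2,1]$, with its normalized Euclidean distance. For this class, $\Lambda=1$. The map
$$
R'\mapsto\operatorname{diag}\big((\kappa-1)R',\ \kappa^{-1}I_{M-m}\big)
$$
sends $\mathcal C'$ into $\mathcal T_\kappa$ and multiplies distances by $(\kappa-1)\sqrt{m/M}$. It sends balls of radius $t\sqrt{m/N}$ into balls of radius $t\sigma$. The additional rows of each data set can be simulated from its seed. Therefore
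$$
\mathcal R_\star(\mathcal T_\kappa,t\sigma)\ge(\kappa-1)\sqrt{m/M}\;\mathcal R_\star\big(\mathcal C',t\sqrt{m/N}\big).
$$
Here $m/N\to c/\kappa$. By the iterated form of Theorem 1, the lower limit of the right side is at least $(1-1/\kappa)\sqrt c\,(E_\star(t)-o(1))$ as $\kappa\to\infty$. ∎

## Appendix E. Proofs of Theorems 3 and 4

### A. Upper bounds in Theorem 3

We first construct a uniformly consistent estimator of $D$ at any fixed $c$. If $f$ is a polynomial, then $D^2$ is a linear combination of terms $M^{-1}\operatorname{tr}[R_1^kR_2^l]$. In each term, replace every factor by the sample covariance matrix of its own batch of columns, the batches being disjoint and of size proportional to $N$.

Make the replacements one at a time. Each changes the term by $M^{-1}\operatorname{tr}[S(\hat R-R)]$, where $S$ is independent of that batch and $\mathbb E\|S\|^2=O(1)$. This change has mean square $O(M^{-2})$. For general $f$, replacing $f$ by a polynomial $P$ changes $D$ by at most $2\sup_{[a,b]}|f-P|$. Letting the degree grow slowly enough gives a uniformly consistent estimator $\tilde D$, which we symmetrize in its two arguments.

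On a class of diameter at most $H$, let $\rho$ be the truncation of $\tilde D$ to $[H/3,2H/3]$ off the diagonal, and zero on the diagonal. Every such function is a metric, and its risk is at most $H/3+o(1)$. The choices $H=2r$ and $H=\Delta$ give the metric upper bounds. The Hilbertian estimator $r\mathbf 1_{\{Y_1\ne Y_2\}}$ has risk at most $r$ on a ball of radius $r$.

### B. Lower bounds in Theorem 3

*Part (a).* The minimax risks are nonincreasing in $N$, since an estimator may ignore columns. Fix $t>0$ and let $N'=\lceil Mt^2\Lambda^2/r^2\rceil$. For small $r$ and large $M$, we have $N'\ge N$. Theorem 1, applied with $N'$ samples, shows that the iterated lower limit of $\mathcal R_\star(\mathcal C,r)/r$ is at least $E_\star(t)/t$. As $t\to0$, this ratio tends to $2/3$ in the metric case and to $1$ in the Hilbertian case.

*Part (b).* Let $n=\lfloor M/4\rfloor\ge N$. We may give the estimator $n$ samples. Split a Haar orthogonal matrix on $\mathbb R^{4n}\subset\mathbb R^M$ into four blocks $O_1,\dots,O_4$ of $n$ columns, with ranges $V_1,\dots,V_4$. Let $T_1,T_2$ be independent copies of $(X^TX)^{1/2}$, where $X$ is a standard Gaussian $2n\times n$ matrix. With independent standard Gaussian $M\times n$ matrices $Z_j$, set
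$$
Y_j=\sqrt{b-a}\,O_jT_j+\sqrt a\,Z_j,\qquad j=1,2.
$$
For a subspace $V$ with orthogonal projector $\Pi_V$, write $R_V=aI+(b-a)\Pi_V$. Given everything above, draw $Y_0$ with covariance $R_{V_1+V_2}$.

By the polar decomposition, a uniform $n$-frame in a $2n$-dimensional space, multiplied by $T_j$, is a standard Gaussian sample in that space. This has two consequences.

- Given $V_1+V_2$, each of the pairs $(Y_1,Y_0)$ and $(Y_0,Y_2)$ satisfies (As1), with both covariance matrices equal to $R_{V_1+V_2}$.
- Given $V_1+V_3$, the frames $O_1$ and $O_2$ are independent and uniform in $V_1+V_3$ and $V_2+V_4$. Thus $(Y_1,Y_2)$ satisfies (As1) with covariance matrices $R_{V_1+V_3}$ and $R_{V_2+V_4}$, whose distance is $\Delta'=\Delta\sqrt{4n/M}$.

A metric estimator with risk $\varepsilon$ therefore satisfies
$$
\Delta'-\varepsilon\le\|\rho(Y_1,Y_2)\|_2\le\|\rho(Y_1,Y_0)\|_2+\|\rho(Y_0,Y_2)\|_2\le2\varepsilon .
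$$

In the Hilbertian case, take $K$ conditionally independent copies of $Y_0$. Apply (2) with weights $1/2$ on $Y_1$ and $Y_2$, and $-1/K$ on each copy. All pairs other than $(Y_1,Y_2)$ have the same law, so taking expectations gives
$$
\mathbb E\rho^2(Y_1,Y_2)\le2(1+1/K)\,\mathbb E\rho^2(Y_1,Y_0)\le2(1+1/K)\varepsilon^2 .
$$
Letting $K\to\infty$ gives $\Delta'-\varepsilon\le\sqrt2\,\varepsilon$. Since $\Delta'\to\Delta$, both bounds follow. ∎

### C. Proof of Theorem 4

Suppose that consistent metric estimators exist. Truncating them at $\max_{[a,b]^2}\sqrt F$ preserves both consistency and the triangle inequality. Their risks $\varepsilon_M$ on $\mathcal C$ then tend to zero, since otherwise some sequence of pairs would violate consistency.

Because $F\ge0$ and $F(x,x)=0$, we have $\partial_yF(x,x)=0$. Hence $F(x,y)=\frac12\partial_y^2F(x,\zeta)(x-y)^2$ for some $\zeta$ between $x$ and $y$.

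Suppose that $\partial_y^2F(\gamma,\gamma)>0$ for some $\gamma\in(a,b)$. Then (1) implies (5) with $\ell^2=\gamma^2\partial_y^2F(\gamma,\gamma)/2$. Choose $N'\ge N$ so that $\sigma'=\sqrt{M/N'}\to0$ and $\varepsilon_M/\sigma'\to0$. Regard the estimators as functions of $N'$ samples that ignore the extra columns. Proposition 2 then applies with $t=1$ and every $\varepsilon>0$. This contradicts the bound $\varepsilon\ge E_{\rm met}(1)=2/3$ of Appendix D.

Thus $\partial_y^2F$ vanishes on the diagonal, and $\sqrt{F(x,y)}=o(|x-y|)$ uniformly. Take $x,y\in[a,b]$, equally spaced points $x=x_0,\dots,x_n=y$, and independent data sets with covariance matrices $x_iI$. Consistency and the triangle inequality give
$$
\sqrt{F(x,y)}\le\sum_{i=1}^n\sqrt{F(x_{i-1},x_i)} .
$$
The right side tends to zero as $n\to\infty$. Hence $F$ vanishes identically, contrary to the assumption. ∎
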